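# When do FGMRES and GMRESR compute the same iterates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

FGMRES and GMRESR are equivalent for a fixed linear preconditioner. We ask for which variable preconditioners they still compute the same iterates, on a set of initial residuals of positive measure and without breakdown or stagnation. Let the preconditioners be nonsingular matrices $M_1,\dots,M_k$, and let $d$ be the degree of the minimal polynomial of $AM_1$. In complex arithmetic, for $d>k$, the methods agree if and only if all $M_j^{-1}$ lie in the pencil spanned by $M_1^{-1}$ and $A$. In real arithmetic this is false. For $d\ge 6(k-1)$ we determine all ways in which a real sequence can first leave this pencil while the methods still agree. They occur only in odd steps and require a skew-symmetric matrix of a special form. Finally, for a real matrix $A$ with a minimal polynomial of degree larger than $2m$, and $m\ge4$ steps of GMRES in the inner loop, the methods differ in the second step for almost every initial residual. The bound $m\ge4$ is sharp.

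**Keywords:** FGMRES, GMRESR, variable preconditioner, rational Krylov subspace.

**AMS subject classification.** 65F10, 15A22

## 1 Introduction

FGMRES [11] and GMRESR [12] solve a nonsingular system $Ax=b$ with a preconditioner that may change from step to step. FGMRES applies the preconditioner to its latest orthonormal basis vector, and GMRESR applies it to its latest residual.

In [13] Vuik identifies this choice as the only mathematical difference between the methods. After inspecting the second step, he remarks ([13]; Section 4) that their results can coincide only if one linear preconditioner is used throughout. This remark leads to our question: for precisely which preconditioners do the methods agree?

The theory of rational Krylov subspaces shows that the remark is too restrictive. Barring breakdown, such a subspace does not depend on the vector used to extend it [10], [4]. Related identities limit the growth of the search space of multipreconditioned GMRES for two preconditioners that add up to $A$ [7], and for shift-and-invert preconditioners [3]. In [6] a collinearity condition is given under which two flexible methods with deflated restarting are equivalent. These are all sufficient conditions. Recent work that builds on [13], such as [8], concerns residual bounds. We know of no earlier converse, and converses are the main results of this paper.

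Section 2 gives a criterion for agreement in one step. Section 3.1 treats the rational Krylov case, and Section 3.2 gives a second mechanism, which exists only in real arithmetic. In Section 4 we prove, under the degree conditions in the abstract, that there is no other mechanism in complex arithmetic, and no other first departure from the rational Krylov case in real arithmetic. Section 5 deals with inner iterations, which are nonlinear preconditioners.

## 2 The two methods and a criterion for agreement

This section fixes the notation. We assume exact arithmetic, without restarting or truncation. All data are real, except in Section 4.2.

We write $K_j(S,y)=\operatorname{span}\{y,Sy,\dots,S^{j-1}y\}$. The *grade* of $y$ is the largest dimension of these spaces. The degree of the minimal polynomial of $S$ is $d(S)$, and almost every vector has grade $d(S)$. The orthogonal complement of $Y$ in $X$ is $X\ominus Y$. We often use that a polynomial vanishing on a set of positive measure is zero.

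Both methods choose search directions $z_1,z_2,\dots$ and minimize the residual over $x_0+\operatorname{span}\{z_1,\dots,z_j\}$. Put
$$C_j=\operatorname{span}\{Az_1,\dots,Az_j\},\qquad V_{j+1}=\operatorname{span}\{r_0\}+C_j .$$
Then $r_j$ is the component of $r_0$ orthogonal to $C_j$. The directions are
$$\text{FGMRES: } z_j=M_j(v_j),\qquad\qquad \text{GMRESR: } z_j=M_j(r_{j-1}),$$
where $v_1=r_0/\|r_0\|$ and $v_j$ is the normalized component of $Az_{j-1}$ orthogonal to $V_{j-1}$. The superscripts $FG$ and $GR$ indicate the method.

**Definition 1**
A vector $r_0$ is *$k$-regular* if both methods reach $\dim C_k=k$ and $\|r_0\|>\|r_1^{GR}\|>\dots>\|r_k^{GR}\|$. The set $\Omega_k$ consists of the $k$-regular vectors for which $x_j^{FG}=x_j^{GR}$ for all $j\le k$.

Regularity excludes breakdown, so no LSQR switch is needed. If the $M_j$ are matrices, the $k$-regular vectors form an open set.

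**Lemma 1**
Let $k\ge2$ and let $r_0\in\Omega_{k-1}$ be $k$-regular. Then both methods have the same spaces $C_1,\dots,C_{k-1}$, and $\{v_k,r_{k-1}\}$ is a basis of $V_k\ominus C_{k-2}$. Furthermore, $r_0\in\Omega_k$ if and only if $C_k^{FG}=C_k^{GR}$. If $M_k$ is a matrix, this is equivalent to
$$AM_k\,t\in C_{k-1}\quad\text{for some nonzero } t\in V_k\ominus C_{k-2}. \tag{2.1}$$

**Proof**
As long as the residual norms decrease, $r_{j-1}-r_j$ spans $C_j\ominus C_{j-1}$. So the residuals determine the spaces, and conversely.

Since $r_{k-1}\neq0$, the space $V_k\ominus C_{k-2}$ has dimension two. It contains $v_k$ and $r_{k-1}$. These are independent, because $(v_k,r_{k-2})=0$ and $(r_{k-1},r_{k-2})=\|r_{k-1}\|^2$.

By regularity, neither $AM_kv_k$ nor $AM_kr_{k-1}$ lies in $C_{k-1}$. So they extend $C_{k-1}$ to the same space if and only if they are dependent modulo $C_{k-1}$. □

## 3 Variable preconditioners for which the methods agree

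In Sections 3 and 4 the preconditioners are nonsingular matrices that do not depend on $r_0$.

### 3.1 Preconditioners from one pencil

**Definition 2**
The matrices $M_1,\dots,M_k$ form a *pencil sequence* if $M_j^{-1}\in\operatorname{span}\{M_1^{-1},A\}$ for all $j\le k$.

For instance, one can take $M_j=(A+\sigma_jI)^{-1}$ with $\sigma_1\ne0$. If $A=P_1+P_2$ with $P_1,P_2$ nonsingular, one can use $P_1^{-1}$ and $P_2^{-1}$ in any order. The next lemma is the standard rational Krylov argument (compare [10], [4]).

**Lemma 2**
Let $M_1,\dots,M_l$ be a pencil sequence and let $r_0$ be $l$-regular. Then $r_0\in\Omega_l$. If $r_l\neq0$, then $S=(AM_l)^{-1}$ and $y=AM_l\cdots AM_1r_0$ satisfy $d(S)=d(AM_1)$ and
$$C_{l-1}=K_{l-1}(S,Sy),\qquad C_l=K_l(S,y),\qquad V_{l+1}=K_{l+1}(S,y). \tag{3.1}$$

**Proof**
Put $S_j=(AM_j)^{-1}\in\operatorname{span}\{I,S_1\}$, $y_0=r_0$ and $y_j=S_j^{-1}y_{j-1}$. In both methods $Az_j\in S_j^{-1}V_j$.

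If $S_j$ is a multiple of $I$, then $C_j=V_j$ and $r_j=0$ in both methods. This is possible only for $j=l$.

Otherwise $S_j$ and $S_1$ have the same Krylov subspaces, which we denote by $K_i(\cdot)$. Suppose that $C_{j-1}=K_{j-1}(y_{j-1})$ and $V_j=K_j(y_{j-1})$, as is true for $j=1$. Then $K_j(y_j)=S_j^{-1}V_j$ contains both $Az_j$ and $C_{j-1}=K_{j-1}(S_jy_j)$. Comparing dimensions gives $C_j=K_j(y_j)$, and then $V_{j+1}=V_j+C_j=K_{j+1}(y_j)$. The lemma follows by induction. □

### 3.2 Leaving the pencil in an odd step

The second mechanism rests on the fact that a real skew-symmetric matrix of odd order is singular.

**Definition 3**
Let $B=AM_{k-1}$. The matrix $M_k$ is a *skew successor* of $M_{k-1}$ if there is a matrix $W\neq0$ such that
$$W^T=-W,\qquad W\in\operatorname{span}\{B^{-1},I,B\},\qquad AM_kW\in\operatorname{span}\{I,B\}.$$

**Lemma 3**
Let $k\ge3$ be odd, let $M_1,\dots,M_{k-1}$ be a pencil sequence, and let $M_k$ be a skew successor of $M_{k-1}$. Then every $k$-regular vector belongs to $\Omega_k$.

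**Proof**
Use (3.1) with $l=k-1$. The space $C_{l-1}=\operatorname{span}\{Sy,\dots,S^{l-1}y\}$ has odd dimension, so it contains a vector $z\ne0$ with $Wz\perp C_{l-1}$.

The vector $t=Wz$ equals $a(S)y$ for a nonzero polynomial $a$ of degree at most $l$. Since $\dim V_{l+1}=l+1$, it is a nonzero element of $V_{l+1}\ominus C_{l-1}$. Finally $AM_kt\in\operatorname{span}\{z,S^{-1}z\}\subset C_l$, so (2.1) holds. □

**Example 1**
Take
$$A=\begin{pmatrix}0&0&0&-1\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{pmatrix},\qquad M_1=M_2=I,\qquad M_3=(A-A^T)^{-1}.$$
This is not a pencil sequence, but Lemma 3 applies with $W=A-A^{-1}$. For $r_0=(1,1,0,0)^T$ we find that $r_2=\frac13(3,1,-1,1)^T$ and that $v_3$ is a multiple of $(1,-1,1,3)^T$. With $AM_3=\frac12(I-A^2)$ we get
$$AM_3(3,1,-1,1)^T=(1,1,-2,0)^T,\qquad AM_3(1,-1,1,3)^T=(1,1,0,2)^T.$$
The difference is $2A^2r_0\in C_2$, and both methods give $r_3=\frac16(3,-1,1,-1)^T$.

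## 4 Necessary conditions for agreement

We now prove converses of Lemmas 2 and 3. We make no assumptions of symmetry, diagonalizability or commutativity.

### 4.1 Real arithmetic

**Theorem 1**
Let $k\ge2$ and $d(AM_1)\ge6(k-1)$. Suppose that $M_1,\dots,M_{k-1}$ is a pencil sequence and that a $k$-regular vector exists. Then the following are equivalent:

(a) $\Omega_k$ has positive measure;

(b) $\Omega_k$ contains every $k$-regular vector;

(c) $M_1,\dots,M_k$ is a pencil sequence, or $k$ is odd and $M_k$ is a skew successor of $M_{k-1}$.

Lemmas 2 and 3 show that (c) implies (b), and (b) implies (a) by openness. For the remaining implication we assume (a) and put
$$l=k-1,\qquad S=(AM_l)^{-1},\qquad T=AM_k,\qquad d=d(S)\ge6l .$$

We first show that $T$ acts on the vectors $t$ of (2.1) as one fixed rational function of $S$. The rank estimate in the proof is a standard device for locally linearly dependent operators [1], [5].

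**Lemma 4**
There are nonzero coprime real polynomials $p,q$, with $e:=\max(\deg q,\,1+\deg p)\le l$, such that
$$W=q(S)S^{-1},\qquad D=(Tq(S)-p(S))S^{-1}$$
have the following property. For every $u$ in a set of positive measure there is a nonzero $z\in K_{l+1-e}(S,u)$ with $Dz=0$ and $Wz\perp K_{l-1}(S,u)$.

**Proof**
By (2.1) and (3.1), for every $y$ in a set $\Omega$ of positive measure there are polynomials $a,c$ with $\deg a\le l$ and $\deg c\le l-1$ such that
$$Ta(S)y=c(S)y\neq0,\qquad a(S)y\perp K_{l-1}(S,Sy). \tag{4.1}$$
Let $\mathcal L$ be the space of all matrices $Ta(S)-c(S)$ with these degree bounds. After removing a null set from $\Omega$, we may assume that $\dim\mathcal Ly$ takes its maximal value $\rho$ at every $y\in\Omega$. By (4.1), $\rho\le2l$.

Let $y\in\Omega$, $L\in\mathcal L$ and $Ly=0$. Choose $L_1,\dots,L_\rho\in\mathcal L$ such that the $L_iy$ are independent. For every $u$ and $\varepsilon\ne0$, the $\rho$ vectors $L_i(y+\varepsilon u)$ together with $Lu=\varepsilon^{-1}L(y+\varepsilon u)$ are dependent. Letting $\varepsilon\to0$ gives $Lu\in\mathcal Ly$. Hence $\operatorname{rank}L\le2l$.

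Now take two vectors of $\Omega$, with pairs $(a,c)$ and $(\tilde a,\tilde c)$ and corresponding matrices $L$ and $\tilde L$. Then
$$L\tilde a(S)-\tilde La(S)=(\tilde ca-c\tilde a)(S)$$
has rank at most $4l$. A nonzero polynomial of degree at most $2l-1$, evaluated at $S$, has rank at least $d-2l+1>4l$. So $c/a=\tilde c/\tilde a$.

Write this common fraction in lowest terms as $p/q$. For each $y\in\Omega$ we have $a=qh$ and $c=ph$ with $\deg h\le l-e$. Take $u=Sy$ and $z=h(S)u$. □

The next step extends this property to limits of Krylov subspaces. Let $Z=K_d(S,y)$ for any real $y$ of grade $d$. A *Hessenberg flag* in $Z$ is a chain $\{0\}=F_0\subset F_1\subset\dots\subset F_d=Z$ with $\dim F_j=j$ and $SF_j\subset F_{j+1}$ [2].

Any single pair $F_j\subset F_{j+1}$ with $SF_j\subset F_{j+1}$ extends to such a flag. One successively chooses $F_{i+1}\supset F_i+SF_i$ going upwards, and $F_{i-1}\subset F_i\cap S^{-1}F_i$ going downwards. In particular, every invariant subspace belongs to a Hessenberg flag. The density statement in the next proof is known (compare [9]), but we include the argument.

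**Lemma 5**
For every Hessenberg flag in $Z$ there is a nonzero $z\in F_{l+1-e}$ with $Dz=0$ and $Wz\perp F_{l-1}$.

**Proof**
With $z=h(S)u$, the conditions of Lemma 4 are a homogeneous linear system for the coefficients of $h$. Its entries are polynomials in $u$, so it has a nonzero solution for every $u$. This includes complex $u$, if orthogonality refers to the bilinear form $x^Ty$.

Thus the statement holds for all Krylov flags $F_j=K_j(S,u)$ in the complexification of $Z$. By compactness it holds for their limits.

Every complex Hessenberg flag is such a limit. Indeed, all flags form a manifold of dimension $d(d-1)/2$, in which the Hessenberg flags are locally given by $(d-1)(d-2)/2$ equations. So every irreducible component of the variety of Hessenberg flags has dimension at least $d-1$.

On the other hand, the complexification of $Z$ has finitely many invariant subspaces, and $F_{j+1}=F_j+SF_j$ unless $F_j$ is invariant. So a flag with $i$ nonzero invariant members is determined by these members and one line in each successive quotient. Such flags form a constructible set of dimension at most $d-i$. Hence the flags with $i=1$, which are the Krylov flags, are dense.

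For a real flag the equations for $z$ are real, so $z$ can be taken real. □

Let $\mu$ be the minimal polynomial of $S$. We write $E_j$ for a real invariant subspace of $Z$ of dimension $j$. These subspaces correspond to the monic real divisors of $\mu$ of degree $j$. Since $p$ and $q$ are coprime,
$$Wz=0\ \text{ and }\ Dz=0\quad\text{imply}\quad z=0. \tag{4.2}$$

**Lemma 6**
(i) On every $E_l$, the matrix $D$ vanishes and $W$ is nonsingular.

(ii) If some $E_j$ with $j\le l-1$ exists, then $e\le l-j$.

(iii) If $W$ is nonsingular, then $DW^{-1}$ vanishes on $Z\ominus E_{l-1}$ for every $E_{l-1}$.

**Proof**
(i) For $0\ne u\in E_l$ take $F_l=E_l$ and $F_{l-1}=E_l\ominus\operatorname{span}\{u\}$. By (4.2), the vector $Wz$ of Lemma 5 is a nonzero multiple of $u$. So $W$ maps $E_l\cap\ker D$ onto $E_l$.

(ii) Take $F_j=E_j$. If $l+1-e\le j$, then $Wz$ lies in $E_j$ and is orthogonal to it. This contradicts (4.2).

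(iii) For $0\neq u\in Z\ominus E_{l-1}$ take $F_{l-1}=E_{l-1}$ and $F_l=E_{l-1}+\operatorname{span}\{W^{-1}u\}$. Again $Wz$ is a nonzero multiple of $u$. □

Nonreal eigenvalues require one more tool. An asterisk denotes the adjoint in the space under consideration.

**Lemma 7**
Let $N,G$ be operators on a Euclidean space $X$, let $f\in X$, and suppose that
$$(u,Gu)(Nu,f)=(Nu,Gu)(u,f)\quad\text{for all }u\in X. \tag{4.3}$$
If $f$ and $N^*f$ are independent, then $(Nu,Gu)=(Nu,GNu)=0$ for all $u$ in a subspace of codimension at most two.

**Proof**
The linear forms $(u,f)$ and $(Nu,f)$ are coprime. So there is a vector $g$ with $(u,Gu)=(u,f)(u,g)$ and $(Nu,Gu)=(Nu,f)(u,g)$ for all $u$. Take $u$ orthogonal to $g$ and $N^*g$. □

Note that (4.3) holds if, for almost every $u$, some nonzero vector of $\operatorname{span}\{u,Nu\}$ is orthogonal to both $f$ and $Gu$.

**Proof of Theorem 1**
If $e=1$ and $D=0$, then $Tq(S)$ is a nonzero multiple of $I$, so $T^{-1}\in\operatorname{span}\{I,S\}$. In that case $M_1,\dots,M_k$ is a pencil sequence. To prove $D=0$ it suffices to do so on every $Z$. We distinguish three cases, counting roots with multiplicity.

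*Case 1: $\mu$ has at least two real roots, or it has one and $l$ is odd.*

For each real root $\lambda$, the polynomial $\mu(s)/(s-\lambda)$ has a real divisor of degree $l-1$. So there are spaces $E_{l-1}\subset E_l$ such that $\lambda$ is an eigenvalue of $S$ on $E_l$. Lemma 6 gives $e=1$ and $q(\lambda)\ne0$.

As $q$ is real and of degree at most one, $W$ is nonsingular. By (i) and (iii), $D$ vanishes on $E_{l-1}+W^{-1}(Z\ominus E_{l-1})=Z$. So we have a pencil sequence.

*Case 2: $\mu$ has no real root and $l$ is odd.*

There are spaces $E_{l-1}\subset E_{l+1}=:X$. Hence $e=1$ and $W$ is nonsingular. Suppose that $D\ne0$ on $Z$, and choose $0\ne f\in Z$ orthogonal to $Z\cap\ker DW^{-1}$. By (iii), $f\in E_{l-1}$, so $\dim X\ge4$.

Let $N=(S|_X)^*$ and $G=Nq(N)^{-1}=(W^{-1}|_X)^*$. For $0\ne u\in X$ apply Lemma 5 with
$$F_{l-1}=X\ominus\operatorname{span}\{u,Nu\},\qquad F_l=X\ominus\operatorname{span}\{u\}.$$
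Then $Wz$ is a nonzero vector of $\operatorname{span}\{u,Nu\}$. It is orthogonal to $f$, and $(Wz,Gu)=(z,u)=0$. So (4.3) holds.

Since $N^*$ has no real eigenvalue, Lemma 7 gives a vector $u\ne0$ with $Nu$ orthogonal to $Gu$ and $GNu$. But $Nu=Gq(N)u$ is a combination of these two vectors. Hence $Nu=0$, a contradiction. So $D=0$, and we again have a pencil sequence.

*Case 3: $\mu$ has at most one real root and $l$ is even.*

Let $E$ be any $E_{l-2}$. It is contained in some $E_l$, so Lemma 6 gives $e\le2$ and $D=0$ on $E$. Let $P$ be the orthogonal projection of $Z$ onto $X=Z\ominus E$, and put
$$N=PS|_X,\qquad \overline W=q(N)N^{-1}.$$
On $Z$ we have $PS=NP$ and $D=DP$. Moreover $N$ is nonderogatory and $\dim X\ge12$.

For $u\in X$ with $u,Nu$ independent, apply Lemma 5 with
$$F_{l-1}=E+\operatorname{span}\{u\},\qquad F_l=E+\operatorname{span}\{u,Nu\}.$$
By (4.2), $z\notin E$. So $\bar z=Pz$ satisfies
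$$0\ne\bar z\in K_{3-e}(N,u),\qquad D\bar z=0,\qquad(\overline W\bar z,u)=0. \tag{4.4}$$

If $e=2$, it follows that $D=0$ and that $\overline W$ is skew-symmetric. We then put $(p_1,q_1)=(p,q)$.

If $e=1$, we may assume $D\ne0$. We consider only spaces $Z$ on which $D\ne0$. Almost every vector generates such a space. Let $0\neq f\in X$ be orthogonal to $X\cap\ker D$. By (4.4), equation (4.3) holds with $G=\overline W^{\,*}$.

Suppose that $f$ and $N^*f$ are independent. Then Lemma 7 shows that $q(N)u\perp u,Nu$, and thus $q(N)u=0$, on a subspace of codimension at most two. This is impossible, because $\dim\ker q(N)\le1$.

So $N^*f=\lambda f$, where $\lambda$ is the unique real root of $\mu$. As this holds for every such $f$, we get $D(S-\lambda I)=0$ on $Z$, and hence everywhere. Equation (4.3) now says that $\overline W(N-\lambda I)$ is skew-symmetric. We put $(p_1,q_1)=((s-\lambda)p,(s-\lambda)q)$.

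In both situations the nonzero function $\phi(s)=q_1(s)/s$ has the form $\alpha s+\beta+\gamma/s$, and
$$T\phi(S)=p_1(S)S^{-1}\in\operatorname{span}\{I,S^{-1}\}.$$
Furthermore $\phi(N)$ is skew-symmetric for every choice of $E$, and $\phi(S)\ne0$ because $d>2$. It remains to show that $\phi(S)$ is skew-symmetric.

Let $H=(S|_Z)^*$, and let $Y$ be an $H$-invariant subspace with $\dim Y\le8$. The space $Z\ominus Y$ is $S$-invariant and has dimension at least $l-2$, so it contains some $E_{l-2}$. For this choice of $E$ we have $Y\subset X$ and $H|_X=N^*$. Hence $\phi(H)$ is skew-symmetric on $Y$.

If $\mu$ had a root $\nu$ of multiplicity at least three, we could choose $Y$, of dimension three or six, on which $H$ has a Jordan block of order three for $\nu$. Skew-symmetric matrices are diagonalizable, so $\phi'(\nu)=\phi''(\nu)=0$. Then $\phi$ is a nonzero constant, which contradicts skew-symmetry.

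So the real primary components of $H$ have dimension at most four. The symmetric bilinear form $(\phi(H)u,v)+(u,\phi(H)v)$ vanishes on the sum of any two of them, and therefore on $Z$. Thus $y^T\phi(S)y=0$ for almost every $y$. Hence $\phi(S)$ is skew-symmetric, and $M_k$ is a skew successor of $M_{k-1}$. □

**Corollary 1**
Let $d(AM_1)\ge6(k-1)$ and suppose that a $k$-regular vector exists. Suppose also that one of the following holds:

- the minimal polynomial of $AM_1$ has at least two real roots, counted with multiplicity;
- no nonzero skew-symmetric matrix is a polynomial in $AM_1$.

Then $\Omega_k$ has positive measure if and only if $M_1,\dots,M_k$ is a pencil sequence.

**Proof**
Sufficiency is Lemma 2. For necessity, use induction on $k$ and $\Omega_k\subset\Omega_{k-1}$. Under the first condition we are always in Case 1. The second condition excludes a skew successor, because the matrix $W$ of Definition 3 would be a polynomial in $AM_1$. □

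This applies, for instance, if $A$ is symmetric, $M_1$ is symmetric positive definite and the degree condition holds.

### 4.2 Complex arithmetic

In this subsection $r_0$ ranges over $\mathbb C^n$, the matrices may be complex, and the inner product is Hermitian. Lemmas 1 and 2 remain valid.

**Theorem 2**
Let $d(AM_1)>k$ and suppose that a $k$-regular vector exists. Then $\Omega_k$ has positive measure in $\mathbb C^n$ if and only if $M_1,\dots,M_k$ is a pencil sequence.

**Proof**
Only necessity has to be shown. By induction we may assume that $M_1,\dots,M_l$ is a pencil sequence, where $l=k-1\ge1$. Define $S,T,d$ as before, so that $d\ge l+2$, and put $U=T^{-1}$.

The equations in (4.1) are a homogeneous linear system for $(a,c)$ whose entries are polynomials in $y$ and $\bar y$. It is rank deficient on a set of positive measure. So it remains rank deficient when $y$ and $\bar y$ are treated as independent variables. Therefore, if $y$ has grade $d$ and $Z=K_d(S,y)$, the space
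$$Y=K_{l+1}(S,y)\cap UK_l(S,y)$$
contains a nonzero vector orthogonal to $K_{l-1}(S,u)$ for every $u\in Z$.

Suppose that $j=\dim Y\le l-1$. Then the exterior product of a basis of $Y$ is orthogonal to $u\wedge Su\wedge\dots\wedge S^{j-1}u$ for all $u\in Z$. We claim that these products span $\Lambda^jZ$, which is a contradiction.

To see this, regard $Z$ as a quotient of $\mathbb C[s]$, and identify $\Lambda^j\mathbb C[s]$ with the alternating polynomials in $s_1,\dots,s_j$. Then $h\wedge sh\wedge\dots\wedge s^{j-1}h$ is $h(s_1)\cdots h(s_j)$ times the Vandermonde determinant. Every alternating polynomial is a symmetric polynomial times this determinant. By polarization, the products $h(s_1)\cdots h(s_j)$ span the symmetric polynomials. This proves the claim.

Hence $\dim Y=l$, that is, $UK_l(S,y)\subset K_{l+1}(S,y)$. Applying this to $S^{-i}y$ gives
$$Uy\in\operatorname{span}\{S^{-i}y,\dots,S^{l-i}y\},\qquad i=0,\dots,l-1 .$$
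Any $l+2$ consecutive vectors $S^iy$ are independent. So intersecting these spaces one after another yields $Uy\in K_2(S,y)$, for every $y$ of grade $d$.

Fix such a $y$ and choose $D=U-\alpha I-\beta S$ with $Dy=0$. If $\theta$ is not an eigenvalue of $S$, then $y_\theta=(S-\theta I)y$ has grade $d$. The intersection of all the spaces $K_2(S,y_\theta)$ is $\{0\}$, because $d\ge3$ and a nonzero polynomial has finitely many roots. From $DSy=Dy_\theta\in K_2(S,y_\theta)$ we get $DSy=0$. Repeating the argument gives $D=0$ on $Z$.

For an arbitrary vector $u$ and small $\varepsilon\neq0$ we now have
$$Du=\varepsilon^{-1}D(y_\theta+\varepsilon u)\in K_2(S,y_\theta+\varepsilon u).$$
Letting $\varepsilon\to0$ gives $Du\in K_2(S,y_\theta)$ for all admissible $\theta$, so $Du=0$. Thus $U\in\operatorname{span}\{I,S\}$. □

**Remarks**

- The condition $d(AM_1)>k$ cannot be weakened to $d(AM_1)\ge k$. For $k=n$, every $k$-regular vector of $\Omega_{k-1}$ gives $r_k=0$ in both methods, whatever $M_k$ is.
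- In Example 1 we have $d(AM_1)=4$ and $k=3$. So there the methods agree for every regular real $r_0$, but only for a null set of complex $r_0$.

## 5 An inner iteration as preconditioner

We return to real arithmetic and consider the nonlinear preconditioners used in the experiments of [13]. Suppose that the inner loop consists of at most $m$ steps of a Krylov subspace method with initial guess zero. Then $AM_j(u)=f(A)u$, where $f(0)=0$ and $\deg f\le m$. We call $f$ the *inner polynomial*. It may depend on $j$ and $u$ in any way. The following criterion applies to a single initial residual.

**Lemma 8**
Let $r_0$ be $k$-regular and of grade larger than $km$ with respect to $A$. Suppose that both methods have the same first inner polynomial $f$, of degree exactly $m$. Then $r_0\in\Omega_k$ if and only if all inner polynomials in the first $k$ steps of both methods are scalar multiples of $f$.

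**Proof**
Put $B=f(A)$. If the inner polynomials of the first $j$ steps are multiples of $f$, then $C_j=BK_j(B,r_0)$ in both methods. This proves sufficiency.

For necessity we use induction on the step $j\ge2$. We have $r_{j-1}=\varphi(B)r_0$ and $v_j=\psi(B)r_0$, where $\varphi$ and $\psi$ have degree less than $j$. By Lemma 1 they are linearly independent.

Let $g$ and $h$ be the inner polynomials of GMRESR and FGMRES in step $j$. Equality of the spaces $C_j$, together with the grade assumption, gives a polynomial identity
$$g\,\varphi(f)-\gamma\,h\,\psi(f)=\omega(f),\qquad\gamma\ne0 .$$
Write $g=\xi_0f+\sum_{i=1}^{m-1}\xi_is^i$ and $h=\eta_0f+\sum_{i=1}^{m-1}\eta_is^i$. The polynomials $s^if^t$ with $0\le i<m$ and $t\ge0$ have different degrees. Hence $\xi_i\varphi=\gamma\eta_i\psi$ for $1\le i<m$, and so $\xi_i=\eta_i=0$ for these $i$. □

For GMRES we can show that this proportionality is exceptional. The idea is to construct two starting vectors that lead to the same inner residual.

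**Theorem 3**
Let $m\ge4$ and $d(A)>2m$, and use $m$ steps of GMRES with initial guess zero in the inner loop. Then for almost every $r_0$, FGMRES does not reproduce the second iterate of GMRESR.

**Proof**
For $u$ of grade at least $m$, let $f_u$ be the inner polynomial and let $w(u)=u-f_u(A)u$. Both are rational functions of $u$, and $r_1=w(r_0)$. We claim that $f_u$ and $f_{w(u)}$ are linearly independent for almost every $u$.

The claim implies the theorem. For almost every $r_0$ both polynomials are nonzero, so the GMRESR residual decreases in both steps. If FGMRES breaks down in step two, it makes no progress and we are done. Otherwise apply Lemma 8, with $m$ replaced by the largest degree of the polynomials $f_u$. This degree is attained for almost every $r_0$.

Suppose the claim is false. By rationality, $f_u$ and $f_{w(u)}$ are then dependent whenever both are defined. Choose a real cyclic invariant subspace $Z$ of $A$ of dimension $2m$, and use orthonormal coordinates in $Z$. Let $S=A^{-1}|_Z$ have characteristic polynomial $\chi$. For $0\ne w\in Z$ define
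$$\pi_w(\theta)=\chi(\theta)\,w^T(\theta I-S)^{-1}w ,$$
which is a real polynomial of degree $2m-1$.

Almost every $w\in Z$ has grade $2m$ and the following three properties. Each property fails on an algebraic set, so it suffices to show that it does not fail identically.

1. *$f_w\ne0$.* Otherwise $w^TAw=w^TA^2w=0$ on $Z$. But the first identity implies $w^TA^2w=-\|Aw\|^2$.

2. *$\pi_w$ and $\chi$ are coprime.* At an eigenvalue $\lambda$ we have $\pi_w(\lambda)=w^T\operatorname{adj}(\lambda I-S)\,w$. The adjugate has rank one, so this is a product of two nonzero linear forms.

3. *$\pi_w$ has simple roots.* Otherwise, on some open set, there is a smooth multiple root $\theta(w)$ that is not an eigenvalue. Put $R=(\theta(w)I-S)^{-1}$. Differentiating $w^TRw=0$, and using that the root is multiple, gives
$$0=(R+R^T)w=R\,(2\theta(w)I-S-S^T)\,R^Tw .$$
So $2\theta(w)$ is an eigenvalue of $S+S^T$, and is therefore real and locally constant. Then $R$ is skew-symmetric and $w^TR^2w=-\|Rw\|^2\ne0$. So the root is simple, a contradiction.

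Fix such a $w$. Let $\pi$ be a monic real divisor of $\pi_w$ of degree $m$, and put
$$p(s)=s^m\pi(1/s),\qquad u=p(A)^{-1}w\in Z .$$
For $1\le j\le m$ we have $A^ju=S^{m-j}\pi(S)^{-1}w$. By partial fractions, this is a combination of the vectors $(\theta I-S)^{-1}w$ with $\pi(\theta)=0$. So it is orthogonal to $w$. Since $p(0)=1$, it follows that $w(u)=w$ and $f_u=1-p$. Hence $1-p$ is a multiple of $f_w$.

As $\pi_w$ has odd degree $2m-1$ and simple roots, it has two different monic real divisors of degree $m$ with a common factor of degree $m-2\ge2$. This factor has a nonzero root, so the corresponding polynomials $p_1\ne p_2$ have a common root. The polynomials $1-p_1$ and $1-p_2$ are proportional, and both equal $1$ at that root. So $p_1=p_2$, a contradiction. □

**Remark**
The bound $m\ge4$ is sharp. For $m=1$ every inner polynomial is a multiple of $s$. For $m=2$ or $3$ and skew-symmetric $A$, the vectors $Au,A^3u$ are orthogonal to $u,A^2u$, so every inner polynomial is a multiple of $s^2$. In these cases the methods agree for all regular initial residuals.

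## 6 Conclusions

For nonsingular matrix preconditioners in complex arithmetic, and $k<d(AM_1)$, FGMRES and GMRESR agree for $k$ regular steps on a set of positive measure exactly when they form a rational Krylov method, that is, for pencil sequences.

In real arithmetic, and for $d(AM_1)\ge6(k-1)$, the only way to leave the pencil for the first time is a skew successor in an odd step. The description is complete under either condition of Corollary 1. We have not classified the steps that follow a skew successor, and we do not claim that the factor $6$ is optimal.

For an inner Krylov iteration the remark in [13] is correct in a precise sense. Under the assumptions of Lemma 8, agreement forces the inner loop to act as one fixed polynomial preconditioner, up to scaling. For GMRES with $m\ge4$ steps and $d(A)>2m$, this happens only for a null set of initial residuals.
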